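\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{TM}{Theorem}[section]
\newtheorem{PROP}[TM]{Proposition}
\newtheorem{LM}[TM]{Lemma}
\newtheorem{COR}[TM]{Corollary}
\theoremstyle{definition}
\newtheorem{DEF}[TM]{Definition}
\newtheorem{REM}[TM]{Remark}
\newtheorem{QUE}[TM]{Question}
\numberwithin{equation}{section}

\title[Sybil-proof voting]{On Sybil-proof voting with greedy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a weighted voting protocol, a node queries a few other nodes, estimates the weight behind an opinion, and compares the estimate with a threshold. Sampling with replacement is unaffected when a participant splits into several nodes, but it wastes draws on heavy nodes. Greedy sampling, which counts only distinct nodes towards the sample size, avoids this waste but can be manipulated by splitting.

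We remove this conflict by changing how the votes are counted. For $\delta\le e^{-4}$ and $k\ge 64\log(1/\delta)$ we construct a rule that uses a greedy sample of random size with mean at most $k$. Under this rule no splitting increases the probability that a participant's preferred opinion wins, at any threshold and however the pieces vote. This extends to the eventual outcome of synchronous protocols with monotone updates, such as fast probabilistic consensus. With a constant factor more queries, the rule matches the error at confidence $1-\delta$ of any algorithm with a budget of at least $\log(1/\delta)$ queries, for all weight distributions at once. A twin rule is robust to merging. In contrast, a monotone rule with at most $k$ queries that is robust to both, in distribution, can be simulated by $k$ draws with replacement. For Zipf weights with parameter $\alpha>1$, large networks and fixed $\delta$, the best error has order $k^{1/2-\alpha}$ under either requirement and $k^{-1/2}$ under both.
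\end{abstract}

\subjclass[2020]{68M14, 91B12, 62D05}
\keywords{fairness, consensus protocol, greedy sampling, Sybil protection, stochastic dominance, instance optimality}

\maketitle

\section{Introduction}\label{sec:intro}

This article is about the cost of protecting a binary voting protocol against false identities. It has been known since Condorcet \cite{Con} that a majority of many independent votes is more reliable than a single vote. Voting consensus protocols apply this locally. In each round every node queries a small sample, computes a mean opinion $\eta$, and adopts the opinion $1$ if $\eta$ exceeds a threshold. The threshold is $1/2$ in majority dynamics. In the fast probabilistic consensus (FPC) of Popov and Buchanan \cite{PB} it is a random number common to all nodes.

In an open network identities cost nothing, and a participant may appear under many of them. This is a Sybil attack \cite{Dou}. The usual defense gives node $i$ a weight $m_i$ that is tied to a scarce resource, with $\sum_i m_i=1$. If $s_i\in\{0,1\}$ is the opinion of node $i$, then $\eta$ should estimate
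\[
p=\sum_i m_is_i,
\]
and nobody should profit from spreading its weight over several nodes.

The average of $k$ draws with replacement, made proportionally to the weights, meets the second demand \cite{MPCS}. Its error is of order $k^{-1/2}$ even if a handful of nodes hold almost all the weight. \emph{Greedy sampling} keeps drawing until $k$ different nodes have appeared. It was proposed for FPC in \cite{MPKCB} to make better use of the same number of messages. Gutierrez, M\"uller and \v Sebek \cite{GMS} asked whether it is robust to splitting and to merging. They measured the influence of a node by its voting power, that is, its expected share of the sample. They proved that splitting increases the voting power when $k=2$, and that for fixed $k$ the change vanishes as the largest weight tends to zero. In that limit, however, greedy sampling and sampling with replacement coincide with high probability. The question behind their work therefore remains: \emph{can a protocol take full advantage of unequal weights and still be robust to splitting?}

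A node acts on the event that $\eta$ exceeds a threshold, so expectations do not settle the matter. Under greedy sampling a minority can raise its chance of winning a majority vote from nearly $0$ to nearly $1/2$ just by splitting, see Remark \ref{rem:attack}. We therefore require robustness \emph{in distribution}, which means at all thresholds simultaneously. We call a rule Sybil-proof if it is robust to splitting in this sense and monotone in the opinions. Monotonicity excludes attacks in which some pieces vote for the other side.

Our main result, Theorem \ref{thm:main}, answers the question positively. Let $\delta\le e^{-4}$ and $k\ge64\log(1/\delta)$, and let $R_x(m)$ be the weight outside the $\lfloor x\rfloor$ heaviest nodes. We construct a Sybil-proof rule such that, for all weights and opinions,
\begin{equation}\label{eq:intro}
|\eta-p|\le 4\sqrt{\frac{\log(1/\delta)}{k}}\;R_{k/20}(m)
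\end{equation}
with probability at least $1-\delta$. It uses a single greedy sample, whose size is drawn in advance and has mean at most $k$. By Theorem \ref{thm:lower}, no algorithm with $k$ expected queries can improve on \eqref{eq:intro} except in the two constants, even if it is tailored to $m$ and ignores incentives. Exact Sybil-proofness thus costs at most a constant factor in the number of queries. A variant with a fixed sample size is still exactly robust to splitting, but we control its monotonicity only up to an error of order $\delta$, see Corollary \ref{cor:fixed}. In Theorem \ref{thm:outcome} we pass from one round to a whole synchronous protocol with monotone updates. No strategy of splitting and answering makes consensus on an opinion more likely than running one node that always reports this opinion.

Changing the sign of one parameter gives a rule that is robust to merging and has an error of the same order. The two properties cannot be combined at this accuracy. By Theorem \ref{thm:rigid}, a monotone rule with at most $k$ queries that has both can be simulated by $k$ draws with replacement. The same is true of an unbiased Sybil-proof rule. We also show that weighted averages of the sampled opinions, which include the voting schemes of \cite{GMS,MPCS}, cannot replace our construction. Corollary \ref{cor:zipf} compares the resulting rates for Zipf weights.

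The key ingredient is an identity for greedy sampling in continuous time, Lemma \ref{lm:split}. Splitting adds noise to the score of a node, and noise helps whoever is behind. We charge every sampled identity a small fee that cancels this noise exactly in one exponential moment. We then give each opinion an exponentially distributed reserve, which turns the equality of moments into stochastic dominance. The fees also exhaust the reserves, and this is what bounds the sample size.

Several of our tools are known. The coupling of the networks before and after a splitting is a continuous-time form of the one in \cite{GMS}. Exponential clocks are a classical description of successive sampling \cite{Gor}, and without the fee our score is a continuous-time analogue of Raj's estimator \cite{Raj}. Shekhar et al.\ \cite{SXLLR} use nonnegative martingales to obtain confidence bounds under weighted sampling without replacement. Randomized thresholds for Markov's inequality appear in \cite{RM}. Without incentive constraints, the accuracy \eqref{eq:intro} is easy to reach by querying the heavy nodes and sampling the rest. This idea underlies priority sampling \cite{DLT} and the stake-based committees of Ga\v zi, Kiayias and Russell \cite{GKR}; see also \cite{SYH}. Our proof that the rate is optimal follows Bakhvalov's averaging method \cite{Bak}. The new point is that this rate is compatible with exact Sybil-proofness. Splitting and merging have also been studied for power indices \cite{ABEP} and block rewards \cite{CPR}, and axioms based on stochastic dominance are used in randomized apportionment \cite{AMS,CGSTV}.

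Section \ref{sec:prelim} contains the definitions. Section \ref{sec:greedy} develops the facts about greedy sampling that we need. In Section \ref{sec:rule} we construct the rule and prove its robustness. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:questions} some open questions. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}

A \emph{weight distribution} is a vector $m=(m_1,\dots,m_N)$ of positive numbers with sum $1$, where $N$ is arbitrary. Together with opinions $s\in\{0,1\}^N$ it forms a \emph{profile}. The nodes with opinion $a\in\{0,1\}$ form \emph{camp} $a$. Its total weight is $p_a$, and $p:=p_1$. We write $R_x=R_x(m)$ for the weight that remains after deleting the $\lfloor x\rfloor$ heaviest nodes. Likewise, $R_x^{(a)}$ is the weight that remains in camp $a$ after deleting its $\lfloor x\rfloor$ heaviest members. Clearly $R_x^{(a)}\le R_x$.

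Throughout, $k$ is a positive integer and
\[
0<\delta\le e^{-4},\qquad L:=\log(1/\delta)\ge4 .
\]

\begin{DEF}[Voting rule]
A \emph{voting rule} is a randomized algorithm that receives $m$, queries the opinions of some nodes, possibly adaptively, and returns $\eta\in[0,1]$. The law of $\eta$ must not depend on the numbering of the nodes. The rule has \emph{size} $k$ if, on every profile, it queries at most $k$ different nodes in expectation. It has \emph{strict size} $k$ if it never queries more than $k$. Its \emph{error} at $m$ is
\[
\err_\delta(m):=\inf\big\{\varepsilon\ge0:\ \bbP(|\eta-p|>\varepsilon)\le\delta\text{ for all }s\in\{0,1\}^N\big\}.
\]
\end{DEF}

A \emph{committee rule} draws shares $b_i\ge0$ with $\sum_ib_i=1$ from the weights alone, queries the nodes with $b_i>0$, and returns $\sum_ib_is_i$. The voting scheme $(f,g)$ of \cite{GMS} samples nodes proportionally to $f(m_i)$ and averages the sampled opinions with weights $g(m_i)$. It is a committee rule, and the voting power of node $i$ is $\bbE[b_i]$.

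To \emph{split} a node is to replace it by finitely many nodes with the same opinion and the same total weight. We write $X\preceq Y$ if $\bbP(X>\theta)\le\bbP(Y>\theta)$ for all $\theta$.

\begin{DEF}[Robustness and fairness in distribution]\label{def:robust}
Let $\eta$ and $\widehat\eta$ be the outputs of a rule before and after splitting a node $i$ in an arbitrary profile. The rule is
\begin{enumerate}[(i)]
\item \emph{robust to splitting} if always $\widehat\eta\preceq\eta$ when $s_i=1$, and $\eta\preceq\widehat\eta$ when $s_i=0$;
\item \emph{robust to merging} if the reverse inequalities always hold;
\item \emph{fair} if it is robust to both.
\end{enumerate}
The rule is \emph{monotone} if changing an opinion from $0$ to $1$ increases $\eta$ in the order $\preceq$. It is \emph{Sybil-proof} if it is monotone and robust to splitting.
\end{DEF}

From now on these words refer to Definition \ref{def:robust}. For committee rules, (i)--(iii) imply the notions of the same name in \cite{GMS}: let only node $i$ hold the opinion $1$ and take expectations.

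Suppose that a participant controls any set of nodes, with any opinions. Let $\eta^{(a)}$ be the output when these nodes are replaced by one node with their total weight and opinion $a$. A Sybil-proof rule satisfies
\[
\eta^{(0)}\preceq\eta\preceq\eta^{(1)},
\]
as one sees by first changing the opinions and then merging.

\begin{REM}\label{rem:attack}
The scheme $(id,1)$ with greedy sampling is far from being robust to splitting. Let $k\ge3$, and let node $1$ have weight $q=1/2-1/k$ and opinion $1$. Camp $0$ consists of one node of weight $1-q-\varepsilon$ and $k$ nodes of total weight $\varepsilon$. As $\varepsilon\to0$, the number of draws tends to infinity in probability. Hence $\bbP(\eta>1/2)\to0$ by the strong law of large numbers.

Now split node $1$ into $r$ equal pieces. In the limit $\varepsilon\to0$, $r\to\infty$, every draw from camp $1$ is a new node, while camp $0$ contributes at most one node. Then $\widehat\eta>1/2$ exactly when camp $1$ is the first to be drawn $k-1$ times. This has probability $\bbP(\mathrm{Bin}(2k-3,q)\ge k-1)$, which tends to $1/2$ as $k\to\infty$.
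\end{REM}

\subsection{Zipf's law}

Our theorems hold for arbitrary weights. To illustrate them we use the model of \cite{GMS,MPKCB}, the Zipf law with parameter $\alpha$:
\begin{equation}\label{eq:zipf}
m_j=\frac{j^{-\alpha}}{\sum_{i=1}^Ni^{-\alpha}},\qquad 1\le j\le N.
\end{equation}
For $\alpha>1$ the denominator lies between $1$ and $\sum_{i\ge1}i^{-\alpha}<\infty$. Therefore
\begin{equation}\label{eq:zipftail}
m_j\asymp j^{-\alpha}\quad(1\le j\le N),\qquad R_x\asymp x^{1-\alpha}\quad(1\le x\le N/2),
\end{equation}
where $\asymp$ hides positive constants that depend only on $\alpha$.

\section{Greedy sampling in continuous time}\label{sec:greedy}

Draw nodes with replacement according to $m$, and let $i_1,\dots,i_N$ be the nodes in order of first appearance. A greedy sample of size $j$ reveals $i_1,\dots,i_j$, or all nodes if $j>N$. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of the draws. For $j\le N$ put
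\[
t_j:=\sum_{l=1}^j\frac{E_l}{1-m_{i_1}-\dots-m_{i_{l-1}}},\qquad T_{i_j}:=t_j .
\]

\begin{LM}\label{lm:clocks}
The \emph{clocks} $T_1,\dots,T_N$ are independent, and $T_i$ is exponential with rate $m_i$. For $j\le N$,
\begin{equation}\label{eq:exposure}
\sum_im_i\min\{T_i,t_j\}=E_1+\dots+E_j .
\end{equation}
\end{LM}

\begin{proof}
Among independent exponential clocks, the waiting time until the next ring is exponential with the total rate of the remaining clocks. The clock that rings is independent of this time and is chosen proportionally to its rate. This is the construction above. The function $t\mapsto\sum_im_i\min\{T_i,t\}$ has slope $1-m_{i_1}-\dots-m_{i_{l-1}}$ on $(t_{l-1},t_l)$, where $t_0=0$. So it increases by $E_l$ on this interval.
\end{proof}

Fix $\lambda$ with $0<|\lambda|\le1/2$. The \emph{score} of node $i$ at time $t\ge0$ is
\begin{equation}\label{eq:score}
Y_i(t):=\one\{T_i\le t\}\big(\log(1+\lambda)+\lambda m_i(t-T_i)\big).
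\end{equation}
Note that $Y_i(t)/\lambda\ge0$ for both signs of $\lambda$. The constant $\log(1+\lambda)$ is chosen to make the next lemma true.

\begin{LM}\label{lm:split}
Consider two nodes with weights $w'$ and $w''$, independent clocks $T'$ and $T''$, and scores $Y'$ and $Y''$. Then $T=\min\{T',T''\}$ is exponential with rate $w=w'+w''$. If $Y$ is the score of a node with weight $w$ and clock $T$, then for every $t\ge0$
\[
\bbE\big[e^{Y'(t)+Y''(t)}\,\big|\,T\big]=e^{Y(t)} .
\]
\end{LM}

\begin{proof}
The first claim is standard. For a node of any weight $w$,
\begin{equation}\label{eq:mgf}
\bbE\big[e^{Y(t)}\big]=e^{-wt}+\int_0^twe^{-wu}(1+\lambda)e^{\lambda w(t-u)}\,du=e^{\lambda wt}.
\end{equation}
On $\{T>t\}$ both sides of the asserted identity equal $1$. Now condition on $T=u\le t$ and on which clock rings first, say $T'$. Then $T''-u$ is exponential with rate $w''$. By \eqref{eq:mgf}, the conditional expectation is
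\[
(1+\lambda)e^{\lambda w'(t-u)}\cdot e^{\lambda w''(t-u)}=e^{Y(t)}.
\]
The other case is symmetric.
\end{proof}

The total score of a set of nodes of weight $w$ grows like $\lambda wt$. The next lemma bounds it from below uniformly in time, with a loss in the slope that involves only the light nodes.

\begin{LM}\label{lm:max}
Let $G$ be a set of nodes of total weight $w$. Let $J\subset G$ have at most $\ell$ elements, and let $R$ be the weight of $G\setminus J$. Put $x=\lambda w-\lambda^2R/(1+\lambda)$. Then for every $y>0$
\[
\bbP\Big(y+\sum_{i\in G}Y_i(t)<xt\ \text{ for some }t>0\Big)\le(1-\lambda^2)^{-\ell}e^{-y}.
\]
\end{LM}

\begin{proof}
Set $\kappa_i=\lambda$ for $i\in J$ and $\kappa_i=\lambda/(1+\lambda)$ for $i\in G\setminus J$. Then $\kappa_i\le\lambda$ and $\sum_{i\in G}\kappa_im_i=x$. The number $c_i=[(1-\kappa_i)(1+\lambda)]^{-1}$ equals $(1-\lambda^2)^{-1}$ for $i\in J$ and $1$ otherwise. Define
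\[
M_i(t):=\begin{cases}c_i\,e^{\kappa_im_it},&t<T_i,\\ (1+\lambda)^{-1}e^{\kappa_im_iT_i},&t\ge T_i.\end{cases}
\]
By lack of memory, $M_i(t)$ is the conditional expectation of $(1+\lambda)^{-1}e^{\kappa_im_iT_i}$ given the history of clock $i$ up to time $t$. The clocks are independent, so $M=\prod_{i\in G}M_i$ is a nonnegative right-continuous martingale with $M(0)\le(1-\lambda^2)^{-\ell}$.

Since $c_i\ge1$ and $\kappa_i\le\lambda$, we have $M_i(t)\ge\exp(\kappa_im_it-Y_i(t))$ for all $t$. The event in the lemma therefore implies $\sup_tM(t)>e^y$. Ville's inequality \cite{Vil} states that $\bbP(\sup_tM(t)\ge z)\le \bbE[M(0)]/z$ for such a martingale, and this finishes the proof.
\end{proof}

\section{Robustness to splitting and to merging}\label{sec:rule}

\subsection{One round}

\begin{DEF}[Clock rule]
Let $k\ge64L$ and $\lambda=\pm4\sqrt{L/k}$, so that $|\lambda|\le1/2$. Let $\xi_0,\xi_1$ be standard exponential variables, independent of each other and of everything in Section \ref{sec:greedy}. For $a\in\{0,1\}$ and $t>0$ put
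\[
Z_a(t):=2L+\xi_a+\sum_{i:\,s_i=a}Y_i(t),\qquad I_a(t):=\inf_{0<u\le t}\frac{Z_a(u)}{u},\qquad C_a(t):=\frac{I_a(t)}{\lambda}.
\]
The \emph{clock rule} returns the point $\eta$ of $[0,1]$ that is closest to
\begin{equation}\label{eq:rule}
\eta^*:=\sup_{t>0}\,\min\{C_1(t),\,1-C_0(t)\}.
\end{equation}
\end{DEF}

The functions $I_a$ are nonincreasing and right-continuous. So one of $C_1$ and $1-C_0$ is nonincreasing and the other is nondecreasing, and $\eta^*$ is the level at which they meet.

For $\lambda>0$ one may think of $Z_a/\lambda$ as the account of camp $a$, which starts with a random reserve. Once node $i$ has been sampled, it earns for its camp at rate $m_i$. It has missed the income $m_iT_i$, which has mean $1$, and it is compensated by the slightly smaller amount $\log(1+\lambda)/\lambda\approx1-\lambda/2$. The difference is the fee per identity. To decide at a threshold $\theta\in(0,1)$, let camp $1$ spend at rate $\theta$ and camp $0$ at rate $1-\theta$. Apart from ties, $\eta>\theta$ means that camp $0$ runs out of money first.

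\begin{TM}\label{thm:main}
Let $\delta\le e^{-4}$, $L=\log(1/\delta)$ and $k\ge64L$. For either sign of $\lambda$ the following hold.
\begin{enumerate}[(a)]
\item The clock rule can be computed from a greedy sample of size $K$, where $K$ is drawn before the sample and its law does not depend on the profile. Moreover, $\bbE[K]\le k$ and $\bbP(K>3k)\le\delta$.
\item The rule is monotone. If $\lambda>0$, it is robust to splitting and hence Sybil-proof. If $\lambda<0$, it is robust to merging.
\item For every weight distribution, $\err_\delta(m)\le8\sqrt{L/k}\,R_{k/20}(m)$. If $\lambda>0$, then more precisely, for every profile,
\[
\bbP\Big(\eta<p-4\sqrt{L/k}\,R^{(1)}_{k/20}\Big)\le\frac\delta2,\qquad
\bbP\Big(\eta>p+4\sqrt{L/k}\,R^{(0)}_{k/20}\Big)\le\frac\delta2 .
\]
\end{enumerate}
\end{TM}

\begin{proof}
(a) Consider the random walk and the stopping time
\[
S_j:=4L+\xi_0+\xi_1+\sum_{l=1}^j\big(\log(1+\lambda)-\lambda E_l\big),\qquad K:=\min\{j:S_j\le0\}.
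\]
Neither involves the profile or the draws. Since $\sum_im_i=1$, Equation \eqref{eq:exposure} gives
\[
Z_0(t_j)+Z_1(t_j)-\lambda t_j=S_j\qquad(1\le j\le N).
\]
If $K>N$, the sample contains every node. Otherwise the last identity yields
\begin{equation}\label{eq:crossed}
I_0(t)+I_1(t)\le\lambda
\end{equation}
at $t=t_K$. For either sign of $\lambda$, Inequality \eqref{eq:crossed} says that the nonincreasing one of $C_1$ and $1-C_0$ is the smaller one at time $t$. The minimum in \eqref{eq:rule} cannot increase after such a time. So the supremum may be restricted to $(0,t_K]$. On this interval $Z_0$ and $Z_1$ are determined by $\xi_0,\xi_1,E_1,\dots,E_K$ and the weights and opinions of $i_1,\dots,i_K$.

By Markov's inequality,
\[
\bbP(K>j)\le\bbE\big[e^{S_j/2}\big]=4e^{2L}\Big(1-\frac{\lambda^2}{(2+\lambda)^2}\Big)^{j/2}\le4\exp\Big(2L-\frac{2\lambda^2j}{25}\Big).
\]
Hence $\bbE[K]<\infty$ and $\bbP(K>3k)\le4e^{-1.84L}\le\delta$. The steps of the walk have mean $-\gamma$, where $\gamma=\lambda-\log(1+\lambda)\ge\lambda^2/3$. If $\lambda>0$, the overshoot $-S_K$ is exponential with mean $\lambda$. If $\lambda<0$, it is at most $-\log(1+\lambda)\le\log2$. Wald's identity now gives
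\[
\bbE[K]=\frac{\bbE[S_0]-\bbE[S_K]}{\gamma}\le\frac{3(4L+3)}{\lambda^2}=\frac{12L+9}{16L}\,k\le k .
\]

(b) Fix the clocks and $\xi_0,\xi_1$. Then $C_a(t)$ is the infimum (if $\lambda>0$) or the supremum (if $\lambda<0$) of $Z_a(u)/(\lambda u)$ over $0<u\le t$. As $Y_i/\lambda\ge0$, moving a node from camp $0$ to camp $1$ can only raise $C_1$ and lower $C_0$. So $\eta$ is monotone in the opinions for every realization.

For robustness it suffices to split one node, of camp $a$ say, into two. We mark quantities after the splitting with a hat. Couple the two networks so that the clock of the unsplit node is the minimum of the clocks of its pieces, and all other clocks agree. Let $\mathcal G$ be generated by the clocks of the unsplit network, and let $W(u)$ be the total score of camp $a$. By Lemma \ref{lm:split},
\[
\bbE\big[e^{\widehat W(u)}\,\big|\,\mathcal G\big]=e^{W(u)}\qquad\text{for every }u.
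\]
Fix $t>0$ and $x\in\bbR$. Let $Q$ consist of $t$ and the rationals in $(0,t)$. By right-continuity, $I_a(t)\ge x$ holds if and only if $e^{-\xi_a}\le e^{2L+W(u)-xu}$ for all $u\in Q$. The same is true with hats. The variable $e^{-\xi_a}$ is uniform on $(0,1)$ and independent of the clocks. Therefore
\begin{equation}\label{eq:jensen}
\begin{aligned}
\bbP\big(\widehat I_a(t)\ge x\big)
&=\bbE\Big[\min\Big\{1,\inf_{u\in Q}e^{2L+\widehat W(u)-xu}\Big\}\Big]\\
&\le\bbE\Big[\min\Big\{1,\inf_{u\in Q}\bbE\big[e^{2L+\widehat W(u)-xu}\,\big|\,\mathcal G\big]\Big\}\Big]\\
&=\bbE\Big[\min\Big\{1,\inf_{u\in Q}e^{2L+W(u)-xu}\Big\}\Big]=\bbP\big(I_a(t)\ge x\big).
\end{aligned}
\end{equation}
Thus $\widehat I_a(t)\preceq I_a(t)$ for every $t$. This means $\widehat C_a(t)\preceq C_a(t)$ if $\lambda>0$, and $C_a(t)\preceq\widehat C_a(t)$ if $\lambda<0$.

The process $C_{1-a}$ is unchanged, and it is independent of $C_a$ and $\widehat C_a$. Lemma \ref{lm:compare}, applied with $F=C_1$ if $a=1$ and with $F=1-C_0$ if $a=0$, transfers the comparison to \eqref{eq:rule}. For $\lambda>0$ we obtain $\widehat\eta\preceq\eta$ if $a=1$ and $\eta\preceq\widehat\eta$ if $a=0$. For $\lambda<0$ we obtain the reverse.

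(c) Write $I_a(\infty)$ and $C_a(\infty)$ for the limits as $t\to\infty$. Since $Z_a(t)/t\to\lambda p_a$, we have $I_a(\infty)\le\lambda p_a$. Apply Lemma \ref{lm:max} to camp $a$, conditionally on $\xi_a$, with $y=2L+\xi_a$ and with $J$ the set of its $\ell=\lfloor k/20\rfloor$ heaviest members (all of them if there are fewer). As $-\log(1-z)\le5z/4$ for $0\le z\le1/4$, we have $(1-\lambda^2)^{-\ell}\le e^L$. So, outside an event of probability at most $e^Le^{-2L}\bbE[e^{-\xi_a}]=\delta/2$,
\begin{equation}\label{eq:camp}
|C_a(\infty)-p_a|\le\frac{|\lambda|}{1+\lambda}\,R^{(a)}_{k/20}.
\end{equation}
Letting $t\to\infty$ in \eqref{eq:rule} shows that $\eta^*\ge\min\{C_1(\infty),1-C_0(\infty)\}$. Also, $\eta^*$ is at most the limit of the nondecreasing one of $C_1$ and $1-C_0$. Hence $\eta^*$ lies between $C_1(\infty)$ and $1-C_0(\infty)$. The bound on $\err_\delta$ follows from \eqref{eq:camp}, because $|\lambda|/(1+\lambda)\le2|\lambda|$ and $\eta$ lies between $\eta^*$ and $p$.

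If $\lambda>0$, then $C_1(\infty)\le p\le1-C_0(\infty)$, and so $C_1(\infty)\le\eta^*\le1-C_0(\infty)$. Together with \eqref{eq:camp}, this gives the one-sided bounds.
\end{proof}

\begin{REM}
For $\lambda>0$, the amount by which a camp can be undercounted depends only on its own weights. No fragmentation of the opposing camp weakens this guarantee. Merging may be profitable, but it never increases $R_{k/20}$. So the error bound of the original network remains valid after any merger.
\end{REM}

Robustness to splitting does not require a random sample size.

\begin{COR}\label{cor:fixed}
Under the assumptions of Theorem \ref{thm:main} there is a rule, computed from a greedy sample of fixed size $6k+1$, that is robust to splitting. On every profile it agrees with the Sybil-proof clock rule with probability at least $1-\delta$.
\end{COR}

\begin{proof}
Take $\lambda>0$, and let $D_a(t)$ be the number of nodes of camp $a$ with $T_i\le t$. Redefine $I_a(t)$ as $-\infty$ when $D_a(t)>3k$, and keep Formula \eqref{eq:rule}. Unless the sample contains all nodes, this happens for some camp by time $t_{6k+1}$. Then \eqref{eq:crossed} holds, and the output is determined. If $K\le3k$, the modification has no effect on the output.

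In the coupling used for \eqref{eq:jensen} we have $\widehat D_a(t)\ge D_a(t)$, and $D_a(t)$ is $\mathcal G$-measurable. So \eqref{eq:jensen} remains true when the factor $\one\{\widehat D_a(t)\le3k\}$ is inserted in the first expectation and $\one\{D_a(t)\le3k\}$ in the other two. Lemma \ref{lm:compare} applies as before.
\end{proof}

\subsection{The eventual outcome}

We now consider a protocol that runs in synchronous rounds. The honest nodes have fixed weights with sum $1-q$, where $0<q<1$, and fixed initial opinions. In round $n$, every honest node $j$ computes $\eta_j(n)$ by the clock rule with $\lambda>0$. It uses fresh clocks and reserves, independent of those of the other nodes and of a random sequence $U$ of common thresholds. Honest nodes answer with their opinions from round $n-1$.

The new opinion $s_j(n)$ is a function of $U$, of $\eta_j(n)$, and of $s_j(0),\dots,s_j(n-1)$. We assume that it is nondecreasing in all these arguments other than $U$. Majority dynamics and the version of FPC described in \cite{GMS} are of this form.

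The remaining weight $q$ belongs to one participant. Before each round it may divide its weight among finitely many nodes, depending on the past. It then sees all the randomness of that round and chooses the answers of its nodes, separately for each honest node that asks.

\begin{TM}\label{thm:outcome}
In this model, let $\bbP^{(a)}$ be the law of the honest opinions $(s_j(n))_{j,n}$ when the participant runs a single node that always answers $a$. For every strategy of the participant and every event $A$ that is increasing in the honest opinions,
\[
\bbP^{(0)}(A)\le\bbP(A)\le\bbP^{(1)}(A).
\]
In particular, the probability that all honest nodes hold the opinion $a$ from some round on is maximized by a single node that always answers $a$.
\end{TM}

\begin{proof}
We prove the upper bound; the lower bound is proved in the same way. Condition on $U$. We construct a process $s^+$ that evolves as under $\bbP^{(1)}$ and satisfies $s_j(n)\le s_j^+(n)$ for all $j$ and $n$.

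Suppose that this has been done up to round $n-1$. Condition on the past of both processes and on the division of the weight $q$ chosen for round $n$. Let $\overline\eta_j$ be the output that the clocks and reserves used by $j$ would produce if the honest nodes answered $s^+(n-1)$ and all nodes of the participant answered $1$. The clock rule is monotone for every realization. Hence $\eta_j(n)\le\overline\eta_j$, however the actual answers were chosen.

The variables $\overline\eta_j$ are conditionally independent. Let $\nu$ be the law of the output for the same answers after merging the nodes of the participant. By Theorem \ref{thm:main}(b), each $\overline\eta_j$ is stochastically dominated by $\nu$. Using an additional independent uniform variable for each $j$, we can therefore choose conditionally independent variables $\eta_j^+\ge\overline\eta_j$ with law $\nu$. We update $s^+$ with these. This is the correct transition under $\bbP^{(1)}$, and the monotonicity of the update gives $s_j(n)\le s_j^+(n)$.

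For the last statement, note that eventual agreement on $1$ is an increasing event, and so is the complement of eventual agreement on $0$.
\end{proof}

\section{Optimality and the cost of fairness}\label{sec:lower}

We first compare the clock rule with arbitrary rules, on which no robustness is imposed.

\begin{TM}\label{thm:lower}
Let $k\ge L$. Every voting rule of size $k$ satisfies, for every weight distribution $m$,
\[
\err_\delta(m)\ge\frac1{96}\sqrt{L/k}\;R_{3k}(m).
\]
Consequently there is an absolute constant $C$ such that, at every $m$, the error of either clock rule of size $Ck$ is at most the error of any rule of size $k$.
\end{TM}

\begin{proof}
Assume $R_{3k}>0$ and put $w=R_{3k}/(6k)$. We claim that there are $3k$ disjoint groups of nodes, each of weight at least $w$. If the $3k$ heaviest nodes all have weight at least $w$, take them as singletons. Otherwise all the other nodes are lighter than $w$, and their total weight is $6kw$. Fill groups with them one after another, closing a group as soon as its weight reaches $w$. Each group then weighs less than $2w$, so at least $3k$ groups are completed.

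Give each of the $3k$ groups a common opinion by an independent fair coin, and give all remaining nodes the opinion $0$. With probability at least $1/2$ the rule queries at most $2k$ nodes and so misses at least $k$ groups. Given its internal randomness and the answers, $\eta$ is fixed, while the coins of the missed groups are still independent and fair. By Lemma \ref{lm:anti},
\[
\bbP\Big(|\eta-p|\ge\frac{w}{16}\sqrt{Lk}\Big)>\frac12\cdot2\delta=\delta .
\]
The same inequality then holds for some fixed opinion vector, which proves the lower bound. By Theorem \ref{thm:main}(c), the last claim holds with $C=768^2$. We have not tried to optimize this constant.
\end{proof}

Thus each of the two kinds of robustness is compatible with the optimal order of accuracy. Together they leave only sampling with replacement.

\begin{TM}\label{thm:rigid}
Consider a monotone voting rule. Suppose that it is fair, or that it is robust to splitting and satisfies $\bbE[\eta]=p$ on all profiles. Then the law of $\eta$ depends only on $p$, and the following hold.
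\begin{enumerate}[(a)]
\item If the rule has strict size $k$, there are probability measures $\mu_x$ on $[0,1]$, indexed by $x\in\{0,1\}^k$, such that on every profile $\eta$ has the law
\begin{equation}\label{eq:bernstein}
\sum_{x\in\{0,1\}^k}p^{|x|}(1-p)^{k-|x|}\mu_x,\qquad |x|:=x_1+\dots+x_k.
\end{equation}
\item Suppose that the rule has size $k$. Let $p<p'<1$ be the weights of two sets of nodes in a weight distribution $m$. If $(p'-p)^2<p'(1-p')L/(8k)$, then $\err_\delta(m)\ge(p'-p)/2$.
\end{enumerate}
\end{TM}

\begin{proof}
Two stochastically ordered variables with the same finite mean have the same law. So the rule is fair in both cases. Merging each camp into a single node shows that the law of $\eta$ is a function $\nu_p$ of $p$ alone. Monotonicity, applied to nodes of weights $p$, $p'-p$ and $1-p'$ (omitting any of weight zero), shows that $\nu_{p'}$ dominates $\nu_p$ whenever $p<p'$.

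For rational $p$ we realize $\nu_p$ as follows. Take $N=n!$ nodes of equal weight, with $n$ large, and give the opinion $1$ to a uniformly chosen set of $pN$ of them. Whatever the rule does, the answers of the successive new nodes that it queries are draws without replacement from an urn with $pN$ ones and $(1-p)N$ zeros. These draws are independent of its internal randomness. As $n\to\infty$, any fixed number of them converge in law to independent Bernoulli$(p)$ variables.

(a) Let $\mu_x^{(N)}$ be the law of the output on $N$ equal nodes when the successive answers are read from $x$. Along a subsequence of $N=n!$, these $2^k$ measures on $[0,1]$ converge weakly to limits $\mu_x$. This proves \eqref{eq:bernstein} for rational $p$. The expression \eqref{eq:bernstein} is continuous in $p$ in total variation, and $\nu_p$ is monotone in $p$. So the identity extends to all $p$.

(b) Suppose that $\err_\delta(m)<(p'-p)/2$, and put $\theta=(p+p')/2$. Then $\nu_p([0,\theta])\ge1-\delta$ and $\nu_{p'}([0,\theta])\le\delta$. These inequalities and the assumed bound on $(p'-p)^2$ survive a small decrease of $p$ and a small increase of $p'$. We may therefore assume that both are rational.

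In the urn construction, let $A$ be the event that $\eta\le\theta$ and at most $2k$ nodes are queried. Its probability is some $\beta\ge1/2-\delta$ under $p$ and some $\beta'\le\delta$ under $p'$. It is determined by the internal randomness and the first $2k$ draws. By the data processing inequality, the relative entropy of the law of these draws under $p$ with respect to their law under $p'$ is at least
\[
\beta\log\frac{\beta}{\beta'}+(1-\beta)\log\frac{1-\beta}{1-\beta'}\ge\Big(\frac12-\delta\Big)L-\log2\ge\frac L4 .
\]
As $n\to\infty$, this relative entropy converges to
\[
2k\Big(p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\Big)\le\frac{2k(p'-p)^2}{p'(1-p')}<\frac L4 .
\]
This is a contradiction.
\end{proof}

So some bias in the clock rule is unavoidable. The rule is also nonlinear in the opinions. The next proposition explains why: a committee rule that is robust to splitting has to overlook light nodes, even when there are few of them.

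\begin{PROP}\label{prop:committee}
If a committee rule of size $k$ is robust to splitting, then for every $m$ and every node $i$
\[
\bbP(b_i>0)\le\frac{k\,m_i}{\max_jm_j}.
\]
\end{PROP}

\begin{proof}
Let node $1$ be the heaviest. The claim is trivial for $i=1$, so let $i\ne1$ and let only $i$ hold the opinion $1$. Then $\eta=b_i$. Split node $1$ into $\lfloor m_1/m_i\rfloor$ nodes of weight $m_i$ and at most one further node. Since $s_1=0$, this does not decrease $\bbP(b_i>0)$. The new network has at least $m_1/m_i$ nodes of weight $m_i$, counting $i$. By invariance under renumbering, they all have a positive share with the same probability. These probabilities sum to at most $k$.
\end{proof}

\begin{COR}\label{cor:zipf}
Fix $\alpha>1$ and $\delta\le e^{-4}$. Let $k$ be sufficiently large, and let $m$ be the Zipf law \eqref{eq:zipf} with $N\ge6k$. Up to constants depending on $\alpha$ and $\delta$, the infimum of $\err_\delta(m)$ over rules of size $k$ is
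\begin{enumerate}[(i)]
\item $k^{1/2-\alpha}$ for all rules, for Sybil-proof rules, and for monotone rules that are robust to merging;
\item at least $k^{-1+1/(2\alpha)}$ for committee rules that are robust to splitting;
\item $k^{-1/2}$ for monotone fair rules, and for unbiased Sybil-proof rules.
\end{enumerate}
\end{COR}

\begin{proof}
Part (i) follows from Theorems \ref{thm:main} and \ref{thm:lower} and Relation \eqref{eq:zipftail}.

For (ii), let $n=\lceil(4k)^{1/\alpha}\rceil$. For large $k$ we have $n\ge L$ and $3n\le N$. By Proposition \ref{prop:committee}, each of the nodes $n+1,\dots,3n$ is queried with probability at most $1/4$. Hence, with probability at least $1/2$, at least $n$ of them are missed. Give these $2n$ nodes independent fair opinions and all others the opinion $0$. As in the proof of Theorem \ref{thm:lower}, Lemma \ref{lm:anti} yields
\[
\err_\delta(m)\ge\frac{m_{3n}}{16}\sqrt{Ln},
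\]
which is of order $k^{-1+1/(2\alpha)}$.

For (iii), the average of $k$ draws with replacement is monotone, fair and unbiased. Chebyshev's inequality gives the upper bound. For the lower bound, take $j=\lceil Bk^{1/(2\alpha)}\rceil$, $p=m_1$ and $p'=m_1+m_j$. For large $k$ we have $3\le j\le N$, so $p'(1-p')\ge m_1m_2\asymp1$. Also $m_j\le B^{-\alpha}k^{-1/2}$. If $B=B(\alpha)$ is large enough, Theorem \ref{thm:rigid}(b) applies and gives $\err_\delta(m)\ge m_j/2\asymp k^{-1/2}$.
\end{proof}

The three exponents are different for every $\alpha>1$. For $\alpha=2$, in a large enough network, the clock rule reaches the error $\varepsilon$ with order $\varepsilon^{-2/3}$ queries. A committee rule that is robust to splitting needs at least order $\varepsilon^{-4/3}$, and a monotone fair rule needs order $\varepsilon^{-2}$.

\begin{REM}
The failure probability in Theorem \ref{thm:main}(c) cannot be replaced by a bound on the mean error. Suppose that a rule of size $k$ is robust to splitting and returns $\eta=p$ almost surely on all profiles with at most $\ell+1$ nodes, where $1\le\ell\le k$. Consider $3k$ equal nodes. If exactly $\ell$ of them hold the opinion $1$, then comparison with the profile in which camp $0$ is merged gives $\eta\ge\ell/(3k)$ almost surely.

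If all nodes hold the opinion $0$, then with probability at least $1/2$ the rule misses $\ell$ of them. Such a run is also a run on one of the finitely many previous profiles, so it returns $\eta\ge\ell/(3k)$ although $p=0$. Hence, for fixed $c,C>0$ and large $k$, no rule of size $k$ that is robust to splitting satisfies $\bbE|\eta-p|\le CR_{ck}/\sqrt k$ on all profiles.
\end{REM}

\section{Open questions}\label{sec:questions}

The Sybil-proof rule has a random sample size. The rule of Corollary \ref{cor:fixed} has a fixed size, but we have not shown it to be exactly monotone.

\begin{QUE}
Is there a Sybil-proof rule of strict size $k$ that satisfies \eqref{eq:intro} with other absolute constants?
\end{QUE}

Some applications need a committee with fixed voting shares, and there we have only a lower bound.

\begin{QUE}
Is the exponent in Corollary \ref{cor:zipf}(ii) attained?
\end{QUE}

Theorem \ref{thm:outcome} concerns a participant who wants a particular opinion to win. An attacker may instead want the honest nodes to disagree, which is not a monotone event.

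\begin{QUE}
By how much can splitting increase the probability of an agreement failure in FPC with the clock rule?
\end{QUE}

\section{Appendix}

\subsection{Auxiliary result for Section \ref{sec:rule}}

\begin{LM}\label{lm:compare}
Let $F,\widehat F,G$ be random right-continuous functions from $(0,\infty)$ to $[-\infty,\infty]$, with $G$ independent of $(F,\widehat F)$. Suppose that $F$ and $\widehat F$ are always nonincreasing, or always nondecreasing. If $\widehat F(t)\preceq F(t)$ for every $t$, then
\[
\sup_t\min\{\widehat F(t),G(t)\}\preceq\sup_t\min\{F(t),G(t)\}.
\]
The same holds with both inequalities reversed.
\end{LM}

\begin{proof}
Fix $\theta$, condition on $G$, and let $Q$ be the set of positive rationals $t$ with $G(t)>\theta$. By right-continuity, the supremum on the right exceeds $\theta$ if and only if $F(t)>\theta$ for some $t\in Q$. These events are nested. Their union therefore has probability $\sup_{t\in Q}\bbP(F(t)>\theta)$, read as $0$ if $Q$ is empty. The same formula holds for $\widehat F$, and both claims follow.
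\end{proof}

\subsection{Auxiliary result for Section \ref{sec:lower}}

\begin{LM}\label{lm:anti}
Let $r\ge n\ge L\ge4$ with $r$ and $n$ integers, and let $w_1,\dots,w_r\ge w>0$. If $s_1,\dots,s_r$ are independent and uniform on $\{0,1\}$, then for every $x\in\bbR$
\[
\bbP\Big(\Big|\sum_{i=1}^rw_is_i-x\Big|\ge\frac w{16}\sqrt{Ln}\Big)>2e^{-L}.
\]
\end{LM}

\begin{proof}
Put $X_i=w_i(s_i-1/2)$. The sum $\sum_iX_i$ is symmetric, and $x$ lies on one side of the mean of $\sum_iw_is_i$. So it suffices to bound $\bbP(\sum_iX_i\ge w\sqrt{Ln}/16)$ from below.

Let $g=\lfloor L/4\rfloor\ge L/8$ and $d=\lfloor n/g\rfloor\ge n/(2g)$, and choose $g$ disjoint blocks of $d$ indices. The sum $V$ of the $X_i$ over one block is symmetric, with $\bbE[V^2]\ge w^2d/4$ and $\bbE[V^4]\le3\,\bbE[V^2]^2$. The Paley--Zygmund inequality gives $\bbP(V^2\ge\bbE[V^2]/4)\ge(3/4)^2/3$. Hence $\bbP(V\ge w\sqrt d/4)\ge3/32$.

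The sum over the indices outside the blocks is nonnegative with probability at least $1/2$. By independence,
\[
\bbP\Big(\sum_iX_i\ge\frac{gw\sqrt d}{4}\Big)\ge\frac12\Big(\frac3{32}\Big)^g>2e^{-4g}\ge2e^{-L},
\]
where we used $3e^4/32>4$ and $g\ge1$. Finally, $g\sqrt d\ge\sqrt{gn/2}\ge\sqrt{Ln}/4$.
\end{proof}

\end{document}
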